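# Chain Transport through a Prescribed Medium and Negative Sobolev Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gover's chain transport problem, a measure $\mu$ is moved to a measure $\nu$ through $n$ intermediate measures whose average $\lambda$ is prescribed. Its continuous version is the Benamou–Brenier problem with a prescribed time average.

In this work I ask which media $\lambda$ can be crossed with finite energy, and at what price. On every compact metric space, the least quadratic energy lies between $S$ and $2\pi^2S$, where
$$S=\|\mu-\lambda\|^2_{\dot H^{-1}(\lambda)}+\|\nu-\lambda\|^2_{\dot H^{-1}(\lambda)},$$
and both constants are optimal. I find the optimal constants for every exponent $1<p<\infty$, and a comparison for finite chains that is uniform in their length.

The upper bound strengthens Peyre's inequality. Its proof also shows that, in any bounded continuous potential, the least mean quadratic action with horizon $T$ lies between the least discounted actions with rates $1/T$ and $\pi/T$.

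## Conventions

- $(X,d)$ is a compact metric space, $1<p<\infty$, $q=p/(p-1)$ and $c=d^p$. We write $a\wedge b=\min\{a,b\}$ and $[a]_+=\max\{a,0\}$.
- For non-negative measures of equal mass, $c_\#(\alpha,\beta)$ is the optimal transport cost and $W=c_\#^{1/p}$. The space $(\mathcal P(X),W)$ is compact.
- By Kantorovich duality [14, Theorem 5.10], $c_\#$ is a supremum of linear functionals. Hence it is *sublinear*: the cost between two mixtures is at most the mixture of the costs.
- For a Markov kernel $P$ we write $P\alpha=\int P_x\,d\alpha(x)$.
- A *path* is a Borel map $\rho:[0,T]\to\mathcal P(X)$, and its *average* is $\frac1T\int_0^T\rho_t\,dt$. If it is absolutely continuous, $|\dot\rho_t|$ is its metric derivative and $\mathcal E(\rho)=\int_0^T|\dot\rho_t|^pdt$ is its *energy*.
- For a Lipschitz function $g$, $\operatorname{lip}g(x)=\lim_{r\downarrow0}\operatorname{Lip}(g|_{B(x,r)})$.
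- We use the constants
$$\omega=\frac{\pi}{\sin(\pi/p)},\qquad K=(p-1)^{1/p}\,\omega,\qquad \Lambda=2^{p-1}K^p .$$
For $p=2$ they give $K=\pi$ and $\Lambda=2\pi^2$.

## 1 Introduction

### 1.1 The chain transport problem

Let $\mu,\nu,\lambda\in\mathcal P(X)$. Chapter 6 of Gover's thesis [6] studies the cost
$$C_n(\mu,\nu)=\min\Big\{\sum_{i=0}^nc_\#(\rho_i,\rho_{i+1});\ \ \rho_i\in\mathcal P(X),\ \rho_0=\mu,\ \rho_{n+1}=\nu,\ \sum_{i=1}^n\rho_i=n\lambda\Big\},$$
denoted there by $(c_\#)^\lambda_n$. We call $\lambda$ the *medium*. Gover expresses $C_n$ as a supremum, over all potentials $f\in C(X)$, of transport problems in which the potential is charged at each intermediate stop. He also proposes letting $n\to\infty$, which leads to
$$\mathcal A(\mu,\nu)=\inf\Big\{\mathcal E(\rho);\ \ \rho\text{ absolutely continuous on }[0,1],\ \rho_0=\mu,\ \rho_1=\nu,\ \int_0^1\rho_t\,dt=\lambda\Big\}.$$

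### 1.2 The price of a medium

Without the last constraint, the infimum on a geodesic space is $W(\mu,\nu)^p$. With it, the infimum may be infinite, even when $\mu=\nu$ and $\lambda$ is uniform on a disc (Corollary 3.1). Since the dual formula ranges over all potentials, it gives no direct test for this. So I ask:

> For which $\mu,\nu,\lambda$ is $\mathcal A(\mu,\nu)$ finite? Can its size, and that of $C_n$, be read from a quantity with no time variable?

### 1.3 Results

Theorem 2.1 answers the question for $\mathcal A$, with optimal constants and no assumption on the measures or on the geometry of $X$. Up to the factor $\Lambda$, each endpoint pays its own negative Sobolev distance to the medium, regardless of the other endpoint.

Theorem 2.2 answers it for $C_n$. Up to a factor depending only on $p$, the $n+1$ coupled transport problems reduce to two ordinary ones. Theorem 3.2 is a sharp comparison between finite horizon and discounted control, obtained from the same construction.

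### 1.4 Outline of the work

In Chapter 2, I state and prove the two comparison theorems, show that the constants in the first are optimal, and discuss earlier results. Chapter 3 contains applications to point masses and to optimal control.

## 2 The comparison theorems

### 2.1 Settings and notations

We fix the medium $\lambda$ and attach two quantities to each $\mu\in\mathcal P(X)$.

- The negative Sobolev distance to the medium:
$$N(\mu)=\sup\Big\{\int g\,d(\mu-\lambda);\ \ g\text{ Lipschitz},\ \int(\operatorname{lip}g)^qd\lambda\le1\Big\}\in[0,\infty].$$
This is the metric space form of $\|\mu-\lambda\|_{\dot W^{-1,p}(\lambda)}$, with $\operatorname{lip}g$ in place of $|\nabla g|$.
- The cost of absorbing $\mu$ into $n$ copies of the medium:
$$R_n(\mu)=c_\#\big(\mu+(n-1)\lambda,\ n\lambda\big).$$

### 2.2 Statement of the theorems

**Theorem 2.1.** *For all $\mu,\nu,\lambda\in\mathcal P(X)$ we have $n^{p-1}C_n(\mu,\nu)\to\mathcal A(\mu,\nu)$, and*
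$$N(\mu)^p+N(\nu)^p\ \le\ \mathcal A(\mu,\nu)\ \le\ \Lambda\,\big(N(\mu)^p+N(\nu)^p\big).$$
*In particular, $\mathcal A(\mu,\nu)$ is finite iff $N(\mu)$ and $N(\nu)$ are finite. Neither of the constants $1$ and $\Lambda$ can be improved, even when $X$ is an interval.*

**Theorem 2.2.** *For all $\mu,\nu,\lambda\in\mathcal P(X)$ and all $n\ge1$,*
$$R_n(\mu)+R_n(\nu)\ \le\ C_n(\mu,\nu)\ \le\ 8^{p-1}(\Lambda+p)\,\big(R_n(\mu)+R_n(\nu)\big).$$

### 2.3 Preliminary lemmas

The first three statements give the routine passage between chains and paths.

**Lemma 2.3.** *Let $\rho^n$ be paths on $[0,1]$ with average $\lambda$ such that*
$$W(\rho^n_s,\rho^n_t)\le\int_s^tg_n+\varepsilon_n\qquad\forall s\le t,$$
*where $g_n\ge0$, $\varepsilon_n\to0$ and $L=\liminf\int_0^1g_n^p<\infty$. Then a subsequence converges at every $t$ to an absolutely continuous path with average $\lambda$ and energy at most $L$.*

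*Proof.* Choose a subsequence along which $\int g_n^p\to L$, $g_n\rightharpoonup g$ in $L^p$, and $\rho^n_t$ converges for rational $t$. The assumed inequality gives convergence for every $t$, and the limit satisfies $W(\rho_s,\rho_t)\le\int_s^tg$ (compare [3, Proposition 3.3.1]). Hence $\mathcal E(\rho)\le\int g^p\le L$. The average passes to the limit by bounded convergence. ∎

**Lemma 2.4.** *Let $\rho$ be a path on $[0,T]$ from $\mu$ to $\nu$ with average $\lambda$. If $\sum_ic_\#(\rho_{s_i},\rho_{s_{i+1}})\le B$ for every partition of $[0,T]$ with mesh at most $T/n$, then $C_n(\mu,\nu)\le B$.*

*Proof.* For $\theta\in(0,1)$ let $s_0=0$, $s_{n+1}=T$ and $s_i=T(i-1+\theta)/n$ for $1\le i\le n$. The measures $\int_0^1\rho_{s_i(\theta)}d\theta$ form an admissible chain. By sublinearity its cost is at most $B$. ∎

**Claim 2.5.** $n^{p-1}C_n(\mu,\nu)\to\mathcal A(\mu,\nu)$.

*Proof.*

- By Hölder's inequality, $c_\#(\rho_s,\rho_t)\le(t-s)^{p-1}\int_s^t|\dot\rho|^p$. So Lemma 2.4 gives $n^{p-1}C_n\le\mathcal A$.
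- Take a subsequence along which $n^{p-1}C_n$ tends to its lower limit, which we may assume is finite. For an optimal chain put $\rho^n_t=\rho_{\lceil nt\rceil}$, and let $g_n=nW(\rho_i,\rho_{i+1})$ on $(\frac in,\frac{i+1}n)$. Then $\int_0^1 g_n^p\le n^{p-1}C_n$, and Lemma 2.3 applies with $\varepsilon_n=C_n^{1/p}$. Since $\rho^n_0=\mu$ and $W(\rho_1^n,\nu)\le\varepsilon_n$, the limit path is admissible. ∎

The next proof is Kuwada's Hopf–Lax argument (see [4, Lemma 6.1] and [1, Section 3]), applied to the linear interpolation as in [10].

**Lemma 2.6.** *For $n\ge2$, $(n-1)^{p-1}R_n(\mu)\le N(\mu)^p$.*

*Proof.* Assume $N=N(\mu)<\infty$. For a Lipschitz $g$, let $Q_0g=g$ and
$$Q_tg(x)=\min_y\Big\{g(y)+\frac{d(x,y)^p}{pt^{p-1}}\Big\}.$$
Let $D_t(x)$ be the largest distance from $x$ to a minimizer. It is upper semicontinuous in $x$ by compactness. Comparison with $y=x$ shows that $D_t/t$ is bounded, so $t\mapsto Q_tg(x)$ is Lipschitz on $[0,1]$, uniformly in $x$. Using a minimizer as a competitor at nearby points and at later times gives
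$$\operatorname{lip}Q_tg\le(D_t/t)^{p-1},\qquad \partial_t^+Q_tg\le-\tfrac1q(D_t/t)^p\le-\tfrac1q(\operatorname{lip}Q_tg)^q,$$
where $\partial^+_t$ is the upper right derivative.

Let $\eta_t=t\mu+(n-t)\lambda$, so that $\eta_t\ge(n-1)\lambda$ on $[0,1]$. Let $z_t=\|\operatorname{lip}Q_tg\|_{L^q(\lambda)}$. By Fatou's lemma and Young's inequality, for almost every $t$,
$$\frac d{dt}\int Q_tg\,d\eta_t\le-\frac{n-1}qz_t^q+Nz_t\le\frac{N^p}{p(n-1)^{p-1}}.$$
Integrate over $[0,1]$. By Kantorovich duality, the supremum over $g$ of $\int Q_1g\,d\eta_1-\int g\,d\eta_0$ is $R_n(\mu)/p$. ∎

### 2.4 A random clock

The path $(1-\phi(t))\mu+\phi(t)\lambda$ starts at $\mu$ and has average $\lambda$ whenever $\phi(0)=0$ and $\int_0^1\phi=1$. But a continuous such $\phi$ must exceed $1$, and there the path need not be a positive measure. In this section we restore positivity without losing anything in the constant.

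Let $\phi:[0,1]\to[0,p]$ be the inverse of
$$y\mapsto\frac1\omega\int_0^{y/p}u^{\frac1p-1}(1-u)^{-\frac1p}\,du .$$
It is an increasing homeomorphism, because the Beta integral $B(\frac1p,1-\frac1p)$ equals $\omega$. For $p=2$ it is $2\sin^2(\pi t/2)$. Define $t_1$ by $\phi(t_1)=1$, and put
$$w=\frac{\phi'}\phi=\omega\Big(\frac p\phi-1\Big)^{1/p},\qquad A(\tau)=\int_0^\tau\phi\,dt,\qquad J(\tau)=\int_0^\tau w^p\phi\,dt .$$
Then $A(1)=\frac p\omega B(1+\frac1p,1-\frac1p)=1$ and $J(1)=\omega^p\int_0^1(p-\phi)=K^p$.

**Lemma 2.7.**

1. *$A^{p-1}J/\phi^p$ is non-decreasing on $(0,1)$.*
2. *$(A/\phi)'\le1/p$ on $(0,t_1]$.*

*Proof.* Fix $\tau$, let $U=\phi(\tau)/p$, and substitute $\phi(t)=v\phi(\tau)$. This gives
$$\phi\,dt=\phi(\tau)\frac{dv}w,\qquad w=\omega U^{-1/p}(1/v-U)^{1/p}.$$

1. For $a<1$ let $M_a=\int_0^1(1/v-U)^adv$, so that $\partial_UM_a=-aM_{a-1}$. The value of $A^{p-1}J/\phi^p$ at $\tau$ is $M_{-1/p}^{\,p-1}M_{1-1/p}$. Its logarithmic derivative in $U$ is
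$$\frac{p-1}p\Big(\frac{M_{-1-1/p}}{M_{-1/p}}-\frac{M_{-1/p}}{M_{1-1/p}}\Big),$$
which is non-negative by the Cauchy–Schwarz inequality.

2. We have $(A/\phi)'=1-Aw/\phi$, and the value of $Aw/\phi$ at $\tau$ is
$$\int_0^1x^{1/p}dv,\qquad x=\frac{1-U}{1/v-U}.$$
Here $U\le1/p$ and $x$ is non-increasing in $U$, so it suffices to bound this integral from below at $U=1/p$. Since $v=x/(1-U+Ux)$, integration by parts gives
$$\int_0^1x^Udv=1-U\int_0^1\frac{x^U}{1-U+Ux}\,dx\ge1-U.$$
The last step uses $x^U\le1-U+Ux$. ∎

Below, "exponential" refers to the law $e^{-x}dx$ on $(0,\infty)$.

**Proposition 2.8.** *There is a random non-decreasing absolutely continuous function $\xi:[0,1]\to[0,\infty)$, with $\xi(0)=0$, that has the following properties for every Borel $v\ge0$:*

1. *$\xi(t_1)$ is exponential and $\xi(1)=\xi(t_1)+\log p$.*
2. *$\mathbb E\int_0^1v(\xi(t))\,dt=\int_0^\infty v(x)e^{-x}dx$.*
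3. *$\mathbb E\int_0^1v(\xi(t))\,\dot\xi(t)^p\,dt\le K^p\int_0^\infty v(x)e^{-x}dx$.*

*Proof.* There are four steps.

**Step 1: a balancing function.** For $r\ge1$ and $0<s\le1$ define
$$a(r)=\int_0^{t_1}\big((1\wedge r\phi)-\phi\big)dt,\qquad b(s)=\int_{t_1}^1\Big[\phi-\frac1s\Big]_+dt .$$
With $\tau=\phi^{-1}(1/r)\in(0,t_1]$ we have
$$a(r)=rA(\tau)+t_1-\tau-A(t_1),\qquad a'(r)=A(\tau)>0.\tag{1}$$
Also $a(1)=0$. Since $\int_0^1\phi=1$, we get $a(\infty)=\int_0^{t_1}(1-\phi)=b(1)$.

The function $b$ is $C^1$, with $b'(s)=s^{-2}|\{\phi>1/s\}|$, and $b(s)<b(1)$ for $s<1$. As $\phi-1/s\le p-1$, it satisfies
$$b(s)\le(p-1)\,s\,b'(s).\tag{2}$$

Hence the equation $a(r(s))=b(s)$ defines a non-decreasing $C^1$ function $r:(0,1)\to[1,\infty)$, which tends to $\infty$ as $s\to1$. Put $\tau(s)=\phi^{-1}(1/r(s))$ and $H(s)=s\,r(s)$. Then $H$ is a $C^1$ diffeomorphism of $(0,1)$ onto $(0,\infty)$, and $H(s)\ge s$.

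**Step 2: the clock.** Let $u$ be uniform on $(0,1)$. Define $\xi=-\log Z$, where $Z(0)=1$ and
$$Z(t)=\begin{cases}\max\{u,\ H^{-1}(u/\phi(t))\}&;\ 0<t\le t_1\\ u/\phi(t)&;\ t_1\le t\le1.\end{cases}$$
Both formulas give $Z(t_1)=u$, and $Z(1)=u/p$. This proves property 1.

The function $Z$ is positive, continuous and non-increasing. It is constant on $[\tau(u),t_1]$ and is $C^1$ outside a finite set. So $\xi$ is absolutely continuous.

For $0<s<1$,
$$\mathbb P(Z(t)\le s)=\begin{cases}s\,\big(1\wedge r(s)\phi(t)\big)&;\ t\le t_1\\ s\,\big(\phi(t)-[\phi(t)-1/s]_+\big)&;\ t\ge t_1.\end{cases}$$
The integral of this over $t$ is $s\big(1+a(r(s))-b(s)\big)=s$. This proves property 2.

**Step 3: the energy spent at each level.** We change variables from $(t,u)$ to $(t,s)$, where $s=Z(t)$.

- The region $t<\tau(u)$ is mapped onto the region $t<\tau(s)$. There $u=H(s)\phi(t)$, so $du=H'\phi\,ds$ and $\dot\xi=rw/H'$.
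- For $\tau(u)<t<t_1$ we have $\dot\xi=0$.
- For $t>t_1$ we have $u=s\phi(t)$, so $du=\phi\,ds$ and $\dot\xi=w$.

Therefore the left side of property 3 is at most
$$\int_0^1v(-\log s)\Big(\frac{r^pJ(\tau)}{(H')^{p-1}}+J(1)-J(t_1)\Big)ds,$$
where $r,\tau,H'$ are evaluated at $s$. Since $J(1)=K^p$, it remains to show that $r^pJ(\tau)\le(H')^{p-1}J(t_1)$.

**Step 4: the bound.** As $\phi(\tau)=1/r$ and $\phi(t_1)=1$, part 1 of Lemma 2.7 gives
$$r^pJ(\tau)\le\Big(\frac{A(t_1)}{A(\tau)}\Big)^{p-1}J(t_1).$$
So it suffices to prove $H'A(\tau)\ge A(t_1)$.

Let $\Delta=A(t_1)-rA(\tau)$, which is the increment of $A/\phi$ over $[\tau,t_1]$. By part 2 of Lemma 2.7, $t_1-\tau\ge p\Delta$. By (1),
$$b(s)=a(r)=t_1-\tau-\Delta\ge(p-1)\Delta,$$
and then (2) gives $sb'(s)\ge\Delta$. Differentiating $a(r(s))=b(s)$ gives $r'A(\tau)=b'$. We conclude that
$$H'A(\tau)=rA(\tau)+sb'(s)\ge rA(\tau)+\Delta=A(t_1).\qquad∎$$

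We now use the clock to turn a single transport plan into a path with average $\lambda$.

**Proposition 2.9.** *Let $n\ge2$ and $\mu\in\mathcal P(X)$. There is a path $\alpha$ on $[0,1]$ with average $\lambda$, $\alpha_0=\mu$ and $\alpha_{t_1}=\lambda$, such that*
$$W(\alpha_s,\alpha_t)\le\int_s^tg+\big(\Theta(t)-\Theta(s)\big)^{1/p}\qquad\forall s\le t .$$
*Here $g\ge0$ satisfies $\int_0^1g^p\le K^pn^{p-1}R_n(\mu)$, and $\Theta$ is non-decreasing with $0\le\Theta\le pR_n(\mu)$.*

*Proof.* Disintegrate an optimal plan for $R_n(\mu)$ to obtain a kernel $P$ with $P(\mu+(n-1)\lambda)=n\lambda$. Let $\beta=1-1/n$ and $\sigma_k=P^k\mu$. Iterating $\lambda=(1-\beta)P\mu+\beta P\lambda$ gives
$$\lambda=\sum_{k\ge1}(1-\beta)\beta^{k-1}\sigma_k,\qquad \mu+(n-1)\lambda=\sum_{k\ge0}\beta^k\sigma_k.\tag{3}$$
So the distances $\ell_k=W(\sigma_k,\sigma_{k+1})$ satisfy
$$\sum_{k\ge0}\beta^k\ell_k^p\le\sum_{k\ge0}\beta^k\iint c(x,y)\,dP_x(y)\,d\sigma_k(x)=R_n(\mu).$$

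Let $h=-\log\beta\ge1/n$ and define
$$\alpha_t=\mathbb E\,\sigma_{\lceil\xi(t)/h\rceil}.$$
Clearly $\alpha_0=\mu$. If $Y$ is exponential, then $\lceil Y/h\rceil$ equals $k\ge1$ with probability $(1-\beta)\beta^{k-1}$. By (3) and properties 1 and 2 of the clock, both $\alpha_{t_1}$ and the average of $\alpha$ equal $\lambda$.

Let $v=\ell_k/h$ on $[kh,(k+1)h)$. For $s\le t$ let $I=\{k;\ \xi(s)\le kh<\xi(t)\}$. For every $k\in I$ except possibly the largest, the interval $[kh,(k+1)h)$ lies in $[\xi(s),\xi(t)]$. Hence
$$W\big(\sigma_{\lceil\xi(s)/h\rceil},\sigma_{\lceil\xi(t)/h\rceil}\big)\le\sum_{k\in I}\ell_k\le\int_s^tv(\xi)\dot\xi+\Big(\sum_{k\in I}\ell_k^p\Big)^{1/p}.$$
Take $L^p(\mathbb P)$ norms. Sublinearity and Minkowski's inequality give the stated estimate, with
$$g(t)=\big\|v(\xi(t))\dot\xi(t)\big\|_{L^p(\mathbb P)},\qquad\Theta(t)=\sum_{k\ge0}\ell_k^p\,\mathbb P(\xi(t)>kh).$$
Property 1 gives $\mathbb P(\xi(1)>kh)\le p\beta^k$, so $\Theta\le pR_n(\mu)$. Property 3 gives
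$$\int_0^1g^p\le K^p\,\frac{1-\beta}{h^p}\sum_{k\ge0}\beta^k\ell_k^p\le K^pn^{p-1}R_n(\mu).\qquad∎$$

### 2.5 Proof of the theorems

Suppose $\alpha$ and $\tilde\alpha$ are paths on $[0,1]$ that start at $\mu$ and $\nu$ respectively, have average $\lambda$, and equal $\lambda$ at time $t_1$. We glue them into a path on $[0,2]$:
$$(\rho_t,\rho_{2-t})=\begin{cases}(\alpha_t,\ \tilde\alpha_t)&;\ 0\le t\le t_1\\[2pt] \big(\frac{\alpha_t+\tilde\alpha_t}2,\ \frac{\alpha_t+\tilde\alpha_t}2\big)&;\ t_1\le t\le1.\end{cases}\tag{4}$$
The definitions agree at the times $t_1$, $1$ and $2-t_1$. The path goes from $\mu$ to $\nu$. Its average is $\lambda$, because $\rho_t+\rho_{2-t}=\alpha_t+\tilde\alpha_t$.

*Proof (of Theorem 2.1).* The limit is Claim 2.5, and optimality is proved in Section 2.6.

**Upper bound.** Assume $N(\mu),N(\nu)<\infty$. By Lemma 2.6, $R_n(\mu)\to0$ and $\limsup n^{p-1}R_n(\mu)\le N(\mu)^p$. Apply Lemma 2.3 to the paths of Proposition 2.9, with $\varepsilon_n=(pR_n(\mu))^{1/p}$. We obtain an absolutely continuous path $\alpha$ with average $\lambda$ such that
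$$\alpha_0=\mu,\qquad\alpha_{t_1}=\lambda,\qquad\mathcal E(\alpha)\le K^pN(\mu)^p .$$
Construct $\tilde\alpha$ from $\nu$ in the same way. By sublinearity, the path (4) is absolutely continuous and has energy at most $\mathcal E(\alpha)+\mathcal E(\tilde\alpha)$. Rescaling $[0,2]$ to $[0,1]$ multiplies the energy by $2^{p-1}$, which gives the constant $\Lambda$.

**Lower bound.** Let $\rho$ be admissible with finite energy. For a Lipschitz $g$ put $G(t)=\int g\,d\rho_t$ and $L_r(x)=\operatorname{Lip}(g|_{B(x,r)})$. The function $G$ is absolutely continuous. Split an optimal plan between $\rho_t$ and $\rho_s$ according to whether $d(x,y)<r$. This gives
$$|G(s)-G(t)|\le\|L_r\|_{L^q(\rho_t)}W(\rho_s,\rho_t)+\operatorname{Lip}(g)\,r^{1-p}\,W(\rho_s,\rho_t)^p .$$
Divide by $|s-t|$, let $s\to t$, and then let $r\to0$. For almost every $t$ we get
$$|G'(t)|\le\|\operatorname{lip}g\|_{L^q(\rho_t)}|\dot\rho_t| .$$

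Let $\tilde g,\tilde G$ be a second such pair. For $x,y\ge0$ we have $(1-t)x+ty\le(x^q+y^q)^{1/q}$. Since $\rho$ has average $\lambda$, Hölder's inequality gives
$$\begin{aligned}\int g\,d(\mu-\lambda)+\int\tilde g\,d(\nu-\lambda)&=\int_0^1\big(t\,\tilde G'(t)-(1-t)G'(t)\big)dt\\&\le\mathcal E(\rho)^{1/p}\Big(\int\big((\operatorname{lip}g)^q+(\operatorname{lip}\tilde g)^q\big)d\lambda\Big)^{1/q}.\end{aligned}$$
Therefore $xN(\mu)+yN(\nu)\le\mathcal E(\rho)^{1/p}(x^q+y^q)^{1/q}$ for all $x,y>0$. This means that $N(\mu)^p+N(\nu)^p\le\mathcal E(\rho)$. ∎

*Proof (of Theorem 2.2).* For $n=1$ we have $C_1(\mu,\nu)=R_1(\mu)+R_1(\nu)$ by definition. Let $n\ge2$.

**Lower bound.** Take an admissible chain and let $\zeta=\sum_{i=1}^n\frac{i-1}n\rho_i$. Then
$$\mu+(n-1)\lambda=\zeta+\sum_{i=0}^n\Big(1-\frac in\Big)\rho_i,\qquad n\lambda=\zeta+\sum_{i=0}^n\Big(1-\frac in\Big)\rho_{i+1}.$$
Sublinearity, applied to the chain and to its reversal, gives
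$$R_n(\mu)\le\sum_{i=0}^n\Big(1-\frac in\Big)c_\#(\rho_i,\rho_{i+1}),\qquad R_n(\nu)\le\sum_{i=0}^n\frac in\,c_\#(\rho_i,\rho_{i+1}).$$
Adding these proves the bound.

**Upper bound.** Take $\alpha$ from Proposition 2.9. For $0\le t-s\le2/n$, Hölder's inequality gives $c_\#(\alpha_s,\alpha_t)\le m(t)-m(s)$, where
$$m(t)=2^{p-1}\Big(\Big(\frac2n\Big)^{p-1}\int_0^tg^p+\Theta(t)\Big),\qquad 0\le m\le2^{p-1}(\Lambda+p)R_n(\mu).$$
Construct $\tilde\alpha$ and $\tilde m$ from $\nu$ in the same way, and let $\rho$ be the path (4).

Consider a partition of $[0,2]$ with mesh at most $2/n$. If it contains $t_1$, $1$ and $2-t_1$, then sublinearity and telescoping give
$$\sum_ic_\#(\rho_{s_i},\rho_{s_{i+1}})\le m(1)+\tilde m(1).$$
For a general partition, inserting these three points cuts each interval into at most four pieces. So by the triangle inequality the same bound holds with an extra factor $4^{p-1}$. Lemma 2.4 finishes the proof. ∎

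### 2.6 Optimality of the constants

We use the classical sharp Wirtinger inequality in $L^p$ (see [5]). If $m$ is absolutely continuous on $[0,T]$ and $m(0)=0$, then
$$\int_0^T|m'|^p\ge\Big(\frac K{pT}\Big)^p\int_0^T|m|^p.\tag{5}$$

**Corollary 2.10.** *For all $\mu,\lambda\in\mathcal P(X)$,*
$$W(\mu,\lambda)\ \le\ \frac p{2K}\,\mathcal A(\mu,\mu)^{1/p}\ \le\ p\,N(\mu).$$

*Proof.* The second inequality is the upper bound proved above. For the first, let $\rho$ be admissible and put $m(t)=W(\rho_t,\mu)$. Then $|m'|\le|\dot\rho|$ and $m(0)=m(1)=0$. By sublinearity, $\int_0^1m^p\ge W(\mu,\lambda)^p$. Now apply (5) on each half of $[0,1]$. ∎

**Example 2.11 (the constant $\Lambda$).** Let $X=[0,L]$ and $\mu=\nu=\delta_0$. Let $\lambda$ be the law of $Y\wedge L$, where $\mathbb P(Y>y)=(1+y)^{-p}$. Its density on $(0,L)$ is $p(1+y)^{-p-1}$.

For a Lipschitz $g$ we have $\int g\,d(\mu-\lambda)=-\int_0^Lg'(y)(1+y)^{-p}dy$. So Hölder's inequality gives
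$$N(\mu)^p\le p^{1-p}\log(1+L).$$
On the other hand, as $L\to\infty$,
$$W(\mu,\lambda)^p=\int_0^Lp\,y^{p-1}(1+y)^{-p}dy=p\log L+O(1).$$
By the first inequality of Corollary 2.10, the ratio $\mathcal A(\mu,\mu)/(2N(\mu)^p)$ is at least $(2K)^p/2-o(1)=\Lambda-o(1)$.

**Example 2.12 (the constant $1$).** Let $X=[0,1]$, $\mu=\delta_0$, $\nu=\delta_1$ and $\lambda=\varepsilon\,\mathrm{Leb}+(1-\varepsilon)\delta_{1/2}$. A particle that moves with speed $1/\varepsilon$ and rests at $1/2$ for time $1-\varepsilon$ shows that $\mathcal A(\mu,\nu)\le\varepsilon^{1-p}$.

The test functions $[a-x]_+$ with $a\uparrow1/2$ give $N(\mu)^p\ge\frac12(1-\varepsilon)^p\varepsilon^{1-p}$. The same holds for $\nu$ by symmetry. So the ratio $\mathcal A(\mu,\nu)/(N(\mu)^p+N(\nu)^p)$ tends to $1$ as $\varepsilon\to0$.

This completes the proof of Theorem 2.1.

### 2.7 Related theorems

The closest earlier result is Peyre's inequality [10, Theorem 1] on Riemannian manifolds:
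$$W_2(\mu,\lambda)\le2\|\mu-\lambda\|_{\dot H^{-1}(\lambda)}.$$
Ledoux [7] gave the version for other exponents, with constant $p$. Theorem 2.1 goes beyond these results in two ways:

- It implies them with the same constant (Corollary 2.10), by bounding a larger quantity. Peyre's proof follows the segment from $\mu$ to $\lambda$, whose average is not $\lambda$ unless $\mu=\lambda$.
- It has a converse with no hypotheses. The converse of Peyre's inequality fails in general, and the version in [10, Theorem 5] assumes non-negative Ricci curvature and bounded densities.

Wolansky [15] showed, on compact manifolds, that $nW(\lambda+\mu/n,\lambda+\nu/n)$ Γ-converges to $\|\mu-\nu\|_{\dot W^{-1,p}(\lambda)}$. The idea of comparing large perturbed copies of $\lambda$, used here in $R_n$, appears in that work. Summing the plans of a chain gives $c_\#(\mu+n\lambda,\nu+n\lambda)\le C_n(\mu,\nu)$. This bound vanishes for $\mu=\nu$, so it cannot determine the size of $C_n$.

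Ambrosio, Di Marino and Savaré [2] and Savaré [12] connect Sobolev spaces on metric spaces with measures on curves whose barycenter satisfies an integrability bound. In our problem all curves have the same duration and the time average is prescribed exactly. Proposition 2.8 is what meets these two requirements together.

The expansion (3) is the standard representation of discounted occupation measures in Markov decision theory [11, Section 6.9]. The function $\phi^{1/p}$ is the known extremal of (5).

## 3 Some applications

### 3.1 A round trip from a point

Theorem 2.2 gives the order of $C_n$ even when the continuous problem has infinite value.

**Corollary 3.1.** *Let $\lambda$ be uniform on the closed unit ball of $\mathbb R^m$. For $n\ge4$, up to factors depending only on $m$ and $p$,*
$$C_n(\delta_0,\delta_0)\asymp\begin{cases}n^{1-p}&;\ m<q\\ n^{1-p}\log n&;\ m=q\\ n^{-p/m}&;\ m>q.\end{cases}$$

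*Proof.* The map $x\mapsto|x|$ is 1-Lipschitz, and radial measures can be transported along rays. So $R_n(\delta_0)$ is the cost of the monotone coupling of the radii:
$$R_n(\delta_0)=n\int_0^1\Big|u^{1/m}-\Big(\frac{[nu-1]_+}{n-1}\Big)^{1/m}\Big|^pdu .$$
The range $u\le2/n$ contributes an amount of order $n^{-p/m}$. For $u\ge2/n$, the difference is of order $u^{1/m-1}(1-u)/n$ by the mean value theorem. Integrate and apply Theorem 2.2. ∎

### 3.2 Finite horizon and discounted control

Here $X$ may be any metric space, and $f$ is a bounded continuous potential. Define
$$V_T(x)=\inf_\gamma\frac1T\int_0^T\big(|\dot\gamma|^p-f(\gamma)\big)dt,\qquad U_\kappa(x)=\inf_\gamma\ \kappa\int_0^\infty e^{-\kappa t}\big(|\dot\gamma|^p-f(\gamma)\big)dt,$$
where $\gamma$ runs over locally absolutely continuous curves with $\gamma(0)=x$. This Lagrangian is the one in the dual problem proposed in [6].

The Tauberian theorems of Lehrer and Sorin [8] and of Oliu-Barton and Vigeral [9] treat general dynamics with bounded running cost. They state that $V_T$ converges uniformly as $T\to\infty$ iff $U_\kappa$ does as $\kappa\to0$, and that the limits agree. (See [13] for the background on such values.) For our Lagrangian there is a pointwise comparison at every horizon, with no error term.

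**Theorem 3.2.** *For every $T>0$,*
$$U_{1/T}\ \le\ V_T\ \le\ U_{K/T}.$$
*In general, $1$ cannot be replaced by a larger number, nor $K$ by a smaller one.*

*Proof.*

- Given $\gamma$ on $[0,T]$, consider the curve $t\mapsto\gamma(T(1-e^{-t/T}))$. Its discounted potential term at rate $1/T$ equals the mean potential term of $\gamma$. Its speed is that of $\gamma$ multiplied by $e^{-t/T}\le1$. Hence $U_{1/T}\le V_T$.

- Let $\kappa=K/T$. Given $\gamma$ on $[0,\infty)$, consider the random curve $t\mapsto\gamma(\xi(t/T)/\kappa)$ on $[0,T]$. It is absolutely continuous, because $\xi$ is absolutely continuous and monotone. Its expected mean action is
$$\mathbb E\int_0^1\Big(K^{-p}\,|\dot\gamma|^p(\xi/\kappa)\,\dot\xi^p-f(\gamma(\xi/\kappa))\Big)dt.$$
By properties 2 and 3 of Proposition 2.8, this is at most the discounted action of $\gamma$. Hence $V_T\le U_\kappa$.

- Let $T=1$ and $\kappa<K$. Take $X=[0,L]$ and $f(y)=(K/p)^py^p$. By (5), $V_1(0)=0$. The curve $(e^{\kappa t/p}-1)\wedge L$ pushes $\kappa e^{-\kappa t}dt$ forward to the measure $\lambda$ of Example 2.11. Therefore
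$$U_\kappa(0)\le p^{1-p}(\kappa^p-K^p)\log L+O(1),$$
which is negative for large $L$.

- Let $T=1$ and $\kappa>1$. Take $X=[0,1]$, $k>0$ and $f(y)=-\big((p-1)k^p+\kappa k^{p-1}\big)y^p$. By Young's inequality,
$$e^{-\kappa t}\big(|\dot\gamma|^p-f(\gamma)\big)\ge-k^{p-1}\frac d{dt}\big(e^{-\kappa t}\gamma^p\big),$$
so $U_\kappa(1)\ge\kappa k^{p-1}$. The curve $e^{-kt}$ gives $V_1(1)\le k^{p-1}\big(1+\frac\kappa{pk}\big)$, which is smaller for large $k$. ∎

## 4 Conclusion

The contributions of this work are:

- A necessary and sufficient condition for crossing a prescribed medium with finite energy, together with the optimal constants in a two-sided estimate of that energy (Theorem 2.1).
- A reduction of chain transport to two ordinary transport problems, up to a factor independent of $n$ (Theorem 2.2). I do not claim that the upper constant in this theorem is optimal.
- A refinement of the inequalities of Peyre and Ledoux (Corollary 2.10).
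- A sharp comparison between finite horizon and discounted values (Theorem 3.2).
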